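# The Logarithmic Minimax Rate of Partial-Model Learning under Round-Varying Byzantine Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resource-adaptive collaborative learning lets each client train only a few regions of a model. We determine how much Byzantine robustness this costs when the $f$ malicious clients among $N$ may change every round. Suppose that a client holds $s$ of $I$ regions, let $r=s/I$, and let every local gradient lie within $\delta$ of the global one. For $1\le rK\le e^f$, the minimax squared error of a gradient estimate after $K$ rounds is**

$$\Theta\!\left(\frac{\delta^2f^2}{N^2}\left(1+\frac{1}{r\min\{s,\log(erK)\}}\right)\right).$$

**Thus additional rounds recover the accuracy of full-model training, but only logarithmically. The lower bound covers all adaptive randomized mask policies, even with unlimited messages and local steps. The upper bound uses an explicit mask schedule built from integer partitions and a linear program. We extend the rate to heterogeneity bounded in any moment $p>2$ and derive convergence bounds for non-convex learning.**

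***Index Terms*—Byzantine resilience, partial-model training, regional coverage, minimax rate, integer partitions.**

## I. INTRODUCTION

Edge devices often cannot train a complete model. A common remedy is to divide the model into regions and give each device as many regions as it can afford. Yuan et al. [1] study this setting with a Byzantine set that may change between rounds. Their algorithm, BRCL, aggregates each region robustly and requires the minimum regional coverage $\Gamma^*$ to be at least $2f+1$.

Partial models give a moving adversary a special advantage. Suppose that a client differs from its peers in only one region. The adversary can conceal this difference by corrupting the client only when it holds that region. A budget of $f$ corruptions per round then conceals far more than $f$ clients. The server can respond by varying which regions are trained together, so that in some round there is too much to conceal. This leads to our question: *how much of the robustness lost to partial models can be recovered by scheduling the masks, and how many rounds does it take?*

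Our contributions are as follows.

- We determine the minimax error up to constant factors for $1\le rK\le e^f$. Within this horizon, and under the uniform heterogeneity bound of [1], full-model accuracy requires $s=\Omega(\sqrt I)$ and $e^{\Omega(1/r)}$ rounds. Resources of this order also suffice.
- We attain the rate with Partition-Scheduled Collaborative Learning (PSCL). Its schedule is deterministic and non-adaptive, and its aggregation step is a convex program of polynomial size.
- We show that masks maximizing $\Gamma^*$ lose a further factor of order $1/r$ for up to $e^f$ rounds, whatever aggregation rule is used.

## II. RELATED WORK

### A. Resource-Constrained Collaborative Learning

FedRolex [2] rolls a sub-model window over the global model. RoSDHB [3] gives all clients a common random sparsification mask and reaches squared error $O(\delta^2f/N)$ against a fixed Byzantine set, under mean-square heterogeneity. We borrow rolling and shared masks from these works. BRCL [1] allows the Byzantine set to move, but its bound has a residual term of order at least $I\delta^2$.

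### B. Byzantine-Robust Learning and Estimation

With full models and mean-square heterogeneity, the optimal error is of order $\delta^2f/N$ [4], [5]. The analogous rate $\delta^2(f/N)^{2-2/p}$ for $p$-th moments is standard in robust estimation [6] and serves as our benchmark. Mobile adversaries go back to Ostrovsky and Yung [7]. The learning guarantees in [8], [9] limit the number of identity changes.

The closest estimation results are those of Hu and Reingold [10], whose optimal error for incomplete data depends on the ratio of corruptions to coverage, and of Liu et al. [11] on coordinate-level corruption. Both observe each entry at most once. Combinatorial designs have been used to replicate data across workers [12], whereas our clients share no data. To our knowledge, the dependence of the optimal error on the mask schedule and the number of rounds has not been determined before.

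Our proofs use four classical tools: threshold rounding for vertex cover [13], affine hashing [14], the generating-function bound for partitions [15], and Harris's inequality [16].

## III. PRELIMINARIES

### A. System Model

A server and $N$ clients train a model $x\in\mathbb R^d$. The coordinates form $I$ regions of equal size, and $v^i$ denotes the block of a vector $v$ in region $i$. Client $n$ has objective $F_n$ and can hold at most $s_n\in\{1,\dots,I\}$ regions per round. For a horizon of $K$ rounds, put

$$s=\min_n s_n,\qquad r=s/I,\qquad D=rK.$$

Thus $D$ is the number of passes over the model that a weakest client can make. We assume $D\ge1$.

In round $k$, a *protocol* chooses masks $S_{k,n}\subseteq[I]$ with $|S_{k,n}|\le s_n$. Client $n$ may evaluate the blocks $\nabla F_n^i$, $i\in S_{k,n}$, at any number of points, and has no other access to $F_n$. Protocols may be adaptive and randomized, with unrestricted memory and message lengths. This includes local training in which unassigned regions are frozen or pruned to zero.

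### B. Byzantine Setting and Regional Coverage

After seeing the masks of round $k$, the adversary chooses at most $f$ clients, where $1\le f\le N/4$. It controls what they compute, store and send during that round. The other clients are *benign* in round $k$.

As in [1], let $\Gamma^*=\min_{k,i}|\{n:i\in S_{k,n}\}|$. Our main lower bound assumes that

$$\text{at least } f/r \text{ clients have budget } s. \tag{1}$$

The remaining budgets are arbitrary. With equal budgets we have $\Gamma^*\le rN$, so (1) holds whenever $\Gamma^*\ge2f+1$ is achievable.

### C. Optimization Objective

The global objective is $F=\frac1N\sum_nF_n$, and training starts at $x_0=0$. Fix $p\in(2,\infty]$. For a family $v=(v_1,\dots,v_N)$, write

$$\bar v=\frac1N\sum_nv_n,\qquad \|v\|_{(p)}=\Big(\frac1N\sum_n\|v_n\|^p\Big)^{1/p},$$

with a maximum when $p=\infty$. Let $\delta$ bound the gradient heterogeneity in this norm, and define

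$$\gamma=1-\frac2p,\qquad \Phi=\delta^2\Big(\frac fN\Big)^{1+\gamma},\qquad H=\min\{s,\log(eD)\}. \tag{2}$$

The heterogeneity bound of [1] corresponds to $p=\infty$ and $\gamma=1$.

The minimax error $\mathcal E(K)$ is the infimum, over $K$-round protocols with output $\widehat G$, of the worst-case value of $\mathbb E\|\widehat G-\nabla F(x_0)\|^2$. The worst case is over adversaries and over objectives satisfying Assumptions V.1 and V.2 below. Throughout, $c,C>0$ are absolute constants and $C_p$ depends only on $p$.

## IV. ALGORITHM

PSCL keeps the model fixed while it runs a schedule of overlapping masks. It then reconciles each client's reports and takes one gradient step.

### A. Mask Generation from Integer Partitions

The schedule has an integer level $t$ with $0\le t\le s/2$. For $t\ge1$, use Bertrand's postulate to choose a prime $P$ with

$$t^{1+1/\gamma}<P\le2t^{1+1/\gamma}.$$

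Group the regions into *bundles* of $\lfloor s/(2t)\rfloor$ regions, and group the bundles into $g$ *sectors* of $P$ bundles. The last sector may contain short or empty bundles. Index the bundles of each sector by $\{1,\dots,P\}$, identified with $\mathbb Z_P$. Define

$$\mathcal L=\Big\{\emptyset\ne\Lambda\subseteq\{1,\dots,P\}:\ \sum_{\lambda\in\Lambda}\lambda^\gamma\le P^\gamma\Big\}. \tag{3}$$

For $\gamma=1$, these are the partitions of integers up to $P$ into distinct parts.

The schedule has one round for each sector, each $\Lambda\in\mathcal L$, and each affine bijection $\pi$ of $\mathbb Z_P$. In that round, every client holds the bundles $\pi^{-1}(\Lambda)$ of that sector.

Level $0$ is a single rolling pass. It has bundles of $s$ regions, $P=1$, and one round for each of its $g=\lceil1/r\rceil$ sectors.

### B. Cross-Round Detection and Aggregation

In round $k$, client $n$ sends a report $G_{k,n}=(G^i_{k,n})_{i\in S_{k,n}}$. A benign report approximates each block of $\nabla F_n(x)$ within a known tolerance $\zeta\ge0$.

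For each region $i$, fix a *reference round* $k(i)$ in which all clients hold $i$. Let $\theta^i$ be the coordinate-wise median of the $N$ blocks $G^i_{k(i),n}$. Two reports from the same client *conflict* if they differ by more than $2\zeta$ on a common region.

The server chooses $\alpha_{k,n}\in[0,1]$ and $w_n^i\ge0$ to minimize the $\ell_{p/2}$ norm of $(\sum_iw_n^i)_{n\in[N]}$, subject to

$$\begin{aligned}
&\textstyle\sum_n\alpha_{k,n}\le f &&\text{for all }k,\\
&\alpha_{k,n}+\alpha_{k',n}\ge1 &&\text{if }G_{k,n}\text{ and }G_{k',n}\text{ conflict},\\
&w_n^i\ge(1-\alpha_{k,n})\|G_{k,n}^i-\theta^i\|^2 &&\text{for all }k,n\text{ and }i\in S_{k,n}.
\end{aligned}\tag{4}$$

This program is convex, and it is a linear program when $p=\infty$. It does not require knowledge of $\delta$.

A report is *retained* if $\alpha_{k,n}<1/2$. Set $\hat v_n^i=G^i_{k(i),n}$ if that report is retained. Otherwise, take block $i$ from any retained report of client $n$ that contains it. If there is none, set $\hat v_n^i=\theta^i$.

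### C. Complete PSCL Procedure

> **Algorithm 1: One step of PSCL at the model $x$**
> 1. Run the level-$t$ schedule and collect the reports.
> 2. Compute $\theta$ and solve (4).
> 3. Form $\hat v_1,\dots,\hat v_N$ and $\widehat G=\frac1N\sum_n\hat v_n$.
> 4. Replace $x$ by $x-\widehat G/L$.

## V. ANALYSIS

### A. Assumptions

**Assumption V.1 (Smoothness).** The gradient of $F$ is $L$-Lipschitz, and $\Delta_F=F(x_0)-\inf F$ is finite.

**Assumption V.2 (Client heterogeneity).** For all $x$,

$$\|(\nabla F_n(x)-\nabla F(x))_n\|_{(p)}\le\delta.$$

This condition covers all clients, since any client may be benign in some round.

**Assumption V.3 (Report accuracy).** The report that client $n$ would send in round $k$ if benign is within $\zeta$ of $\nabla F_n^i(x)$ on every assigned region $i$.

Exact evaluation with frozen regions gives $\zeta=0$. Under the smoothness and pruning assumptions of [1], evaluation at the pruned model allows $\zeta=L\beta\|x\|$.

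### B. Size of the Schedule

**Lemma V.4 (Feasibility and length).** *Every mask contains at most $s$ regions, and*

$$g^\gamma\le1+\frac{8}{r^\gamma(t+1)}. \tag{5}$$

*There is a constant $\kappa=\kappa(p)\ge1$ such that level $t\ge1$ uses at most $e^{\kappa t}/r$ rounds.*

*Proof.* Level $0$ is immediate, so let $t\ge1$. If $\Lambda\in\mathcal L$ has $j$ elements, then

$$\frac{j^{1+\gamma}}2\le\sum_{\lambda=1}^j\lambda^\gamma\le P^\gamma\le2^\gamma t^{1+\gamma}.$$

Hence $j\le2t$, and the masks fit the budget.

Since $\lfloor s/(2t)\rfloor\ge s/(4t)$, we have $g\le1+4/(rt^{1/\gamma})$. This gives $g\le5/r$ and, by subadditivity of $z\mapsto z^\gamma$, also (5). Finally,

$$|\mathcal L|\le e^{(P/t)^\gamma}\prod_{\lambda\ge1}\big(1+e^{-(\lambda/t)^\gamma}\big)\le\exp\Big(2t+t\int_0^\infty e^{-z^\gamma}dz\Big).$$

There are at most $gP^2|\mathcal L|$ rounds, and $P$ is polynomial in $t$. $\square$

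### C. Structure of the Residual Error

Put $v_n=\nabla F_n(x)$ and $\bar\delta=\delta+\sqrt I\zeta$. Let $\tilde v_n^i$ be the block that client $n$ would send in round $k(i)$ if benign. Then $G^\circ=\frac1N\sum_n\tilde v_n$ is the average obtained without attacks. It equals $\nabla F(x)$ when $\zeta=0$.

**Lemma V.5 (Few errors in every round).** *Apply the aggregation rule to any schedule with a reference round for each region. Then $\hat v_n-\tilde v_n=y_n+z_n$, where*

1. *$\|y\|_{(p)}\le8\bar\delta$;*
2. *in each round $k$, at most $3f$ clients have $y_n$ nonzero on $S_{k,n}$;*
3. *$\|\bar z\|\le12\sqrt I\,\zeta f/N$.*

*Proof.* In each coordinate, at least $N/2-f\ge N/4$ benign reference reports are at least as far from $\bar v$ as the median is. Summing over coordinates gives

$$\|\theta-\bar v\|^2\le\frac4N\sum_n\|\tilde v_n-\bar v\|^2\le4\bar\delta^2.$$

In particular, $\|(\tilde v_n-\theta)_n\|_{(p)}\le3\bar\delta$.

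A feasible point of (4) is obtained by letting $\alpha$ indicate the Byzantine reports and setting $w_n^i=(\|v_n^i-\theta^i\|+\zeta)^2$. At this point,

$$\Big\|\Big(\big(\textstyle\sum_iw_n^i\big)^{1/2}\Big)_n\Big\|_{(p)}\le\delta+2\bar\delta+\sqrt I\zeta=3\bar\delta.$$

The left side is an increasing function of the program's objective, so the same bound holds at the optimum. Retention implies $\|\hat v_n^i-\theta^i\|^2\le2w_n^i$. Therefore

$$\|\hat v-\tilde v\|_{(p)}\le(3\sqrt2+3)\bar\delta\le8\bar\delta.$$

Let $y_n$ consist of the blocks of $\hat v_n-\tilde v_n$ with norm greater than $4\zeta$, and let $z_n$ consist of the others. Item 1 follows.

In each round, at most $2f$ reports are discarded and at most $f$ are Byzantine. Consider any other report $G_{k,n}$ and any $i\in S_{k,n}$. Retained reports do not conflict, so $\|\hat v_n^i-G_{k,n}^i\|\le2\zeta$. Assumption V.3 gives $\|G_{k,n}^i-\tilde v_n^i\|\le2\zeta$. Thus $y_n^i=0$, which proves item 2.

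If the reference report for region $i$ is benign and retained, then $\hat v_n^i=\tilde v_n^i$. Hence at most $3f$ of the blocks $z_n^i$ are nonzero, and each has norm at most $4\zeta$. This proves item 3. $\square$

### D. The Partition Inequality

Lemma V.5 allows many more than $3f$ clients to be reconstructed incorrectly. The next lemma shows that, under our schedule, their errors cannot align too strongly.

**Lemma V.6 (Partition inequality).** *Suppose that on each mask of the level-$t$ schedule, at most $h$ of the vectors $y_1,\dots,y_N$ are nonzero. Then*

$$\|\bar y\|^2\le g^\gamma\Big(\frac{18h}{N}\Big)^{1+\gamma}\|y\|_{(p)}^2. \tag{6}$$

*Proof.* Let $p'=2/(1+\gamma)\in[1,2)$ be the exponent conjugate to $p$. Fix a sector $\mathcal C$ and a unit vector $u$ supported on it. Let $q_j$ be the norm of $u$ on bundle $j$, so that $\sum_jq_j^2=1$. Let $T_n$ be the set of bundles of $\mathcal C$ on which $y_n$ is nonzero, and put

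$$Q_n=\Big(\sum_{j\in T_n}q_j^2\Big)^{1/2}\le1.$$

We claim that

$$\sum_nQ_n^{p'}\le18h. \tag{7}$$

At level $0$, the sector is itself a mask and (7) is immediate. For $t\ge1$, choose a uniformly random affine bijection $\pi$ and define

$$A_j=\lceil Pq_j^{p'}\rceil,\qquad W=\{j:\pi(j)\le A_j\}.$$

We bound the expected number of sets $T_n$ met by $W$ from both sides.

First, $\Pr(j\in W)=A_j/P$. For $j\ne j'$, the pair $(\pi(j),\pi(j'))$ is uniform over pairs of distinct values. If $1\le A_j\le A_{j'}$, then

$$\Pr(j,j'\in W)=\frac{A_j(A_{j'}-1)}{P(P-1)}\le\frac{A_jA_{j'}}{P^2}.$$

Thus $X=|W\cap T_n|$ satisfies $\mathbb EX^2\le\mu+\mu^2$, where

$$\mu=\mathbb EX\ge\sum_{j\in T_n}q_j^{p'}\ge Q_n^{p'}.$$

The last step uses $p'\le2$. By Cauchy–Schwarz,

$$\Pr(W\cap T_n\ne\emptyset)\ge\frac{\mu}{1+\mu}\ge\frac{Q_n^{p'}}2. \tag{8}$$

Second, let $\Sigma=\sum_{j\in W}\pi(j)^\gamma$. Since $p'(1+\gamma)=2$,

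$$\mathbb E\Sigma\le\frac1P\sum_jA_j^{1+\gamma}\le\frac2P\sum_j\big(P^{1+\gamma}q_j^2+1\big)\le4P^\gamma.$$

Split $\pi(W)$ into as few members of $\mathcal L$ as possible. Such a splitting exists because all singletons belong to $\mathcal L$. At most one part has $\sum\lambda^\gamma\le P^\gamma/2$, since two such parts could be merged. Hence $W$ is a union of at most $1+2\Sigma/P^\gamma$ scheduled masks. Each mask meets at most $h$ of the sets $T_n$, so $W$ meets at most $9h$ of them in expectation. Together with (8), this proves (7).

Write $y^{\mathcal C}$ for the restriction of the family to the sector. Hölder's inequality gives

$$\langle u,\bar y\rangle\le\frac1N\sum_n\|y_n^{\mathcal C}\|Q_n\le\Big(\frac{18h}N\Big)^{1/p'}\|y^{\mathcal C}\|_{(p)}.$$

Maximize over $u$, square, and sum over sectors. It remains to check that

$$\sum_{\mathcal C}\|y^{\mathcal C}\|_{(p)}^2\le g^\gamma\|y\|_{(p)}^2.$$

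This is immediate for $p=\infty$. For finite $p$, it follows from Hölder's inequality and $\sum_{\mathcal C}\|y_n^{\mathcal C}\|^p\le\|y_n\|^p$. $\square$

### E. A Concealment Attack against Every Protocol

For the lower bound we use the objectives

$$F_n(x)=\frac L2\|x\|^2+\langle v_n,x\rangle,\qquad\|v\|_{(p)}\le\frac\delta2. \tag{9}$$

They satisfy Assumptions V.1 and V.2 with $\Delta_F\le\delta^2/(8L)$, and $\nabla F(x)=Lx+\bar v$. To *silence* a client in a round, the adversary runs that client's protocol and answers its gradient evaluations as though $v_n=0$. Fix a unit vector $u_i$ in each region $i$.

**Lemma V.7 (Concealment).** *Assume (1). For every $K$-round protocol, there are objectives of the form (9) and an adversary such that*

$$\mathbb E\|\widehat G-\bar v\|^2\ge c\,\Phi\Big(1+\frac{D^{-2/f}}{r^\gamma H}\Big). \tag{10}$$

*Proof.* It suffices to obtain each of the two terms on average over a random instance.

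For the first term, give $f$ clients the vector $\epsilon\frac\delta2(N/f)^{1/p}u_1$, where $\epsilon$ is a uniform sign. Give the others zero, and always silence these $f$ clients. The output is independent of $\epsilon$, so the error is at least $\|\bar v\|^2=\Phi/4$. We obtain the second term in five steps.

*Step 1: The instance.* Put $\tau=2\log D+10$ and choose $b,m$ as follows.

- **Case A ($f\ge8\tau$):** $b=\lfloor f/(8\tau)\rfloor$ and $m=\lfloor\tau/r\rfloor$.
- **Case B ($f<8\tau$):** $b=1$ and $m=\lfloor fD^{-1/f}/(200er)\rfloor$.

If $m=0$, then $D^{-2/f}r^{-\gamma}<200e$, and the first term already proves (10). Assume $m\ge1$. Since $mb\le f/r$, we can select $m$ disjoint groups of $b$ clients with budget $s$.

Call a pair (group, region) a *cell*. Mark each cell independently with probability $1/I$, and draw independent uniform signs $\epsilon_1,\dots,\epsilon_I$. A group is *active at $i$* if its only marked cell has region $i$. Its clients then receive

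$$v_n=a\epsilon_iu_i,\qquad a=\frac\delta2\Big(\frac{rN}{f}\Big)^{1/p}.$$

All other clients receive zero. At most $f/r$ vectors are nonzero, so (9) holds.

*Step 2: The adversary.* Initially, all groups are *unexposed*. In a given round, the *weight* of a cell is the number of clients in its group that hold its region. For $\ell\ge0$, class $\ell$ consists of the cells of unexposed groups with weight in $(2^{-\ell-1}b,2^{-\ell}b]$. Let $\mu_\ell$ be the size of this class divided by $I$. The total weight is at most $mbs$, so

$$\sum_\ell2^{-\ell}\mu_\ell\le2mr. \tag{11}$$

In Case B, only class $0$ can be nonempty, and $\mu_0\le mr$.

A class *overflows* if it contains more than $h_\ell$ marks, where $h_\ell=2\mu_\ell+\tau+\ell$ in Case A and $h_0=f$ in Case B. For each overflowing class, we *disclose* whether each of its cells is marked. For each marked cell in it, we also disclose the sign of its region and the status of every cell of its group. That group becomes exposed. Disclosure is bookkeeping for the proof.

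The adversary now silences every client whose group is still unexposed and is active at a region that the client holds. These clients come from marked cells in classes that did not overflow. Their number is at most $f$ in Case B. In Case A, it is at most

$$\sum_\ell2^{-\ell}b\,h_\ell\le b(4mr+2\tau+2)\le8b\tau\le f.$$

*Step 3: What the protocol learns.* The *record* consists of the protocol's random seed, the overflow outcomes, and all disclosed values.

By induction, the record after a round determines every party's state after that round. Indeed, it determines the vectors of exposed groups, and every other client sees the evaluations corresponding to $v_n=0$. In particular, it determines the next masks and, at the end, the output.

Fix the seed. A given record occurs exactly when the disclosed variables take their recorded values and each class recorded as not overflowing has at most $h_\ell$ marks. The latter event is decreasing in the undisclosed marks. Neither condition involves undisclosed signs.

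Harris's inequality [16] states that, for independent Bernoulli variables, conditioning on a decreasing event cannot increase the expectation of an increasing function. Every disclosed cell of an unexposed group is unmarked. Hence, given the preceding record, the number $Z_\ell$ of marks in class $\ell$ satisfies

$$\begin{aligned}
\mathbb E\big[Z_\ell\mathbf 1\{Z_\ell>h_\ell\}\mid\text{record}\big]
&\le\mathbb E\big[Z\mathbf 1\{Z>h_\ell\}\big]\\
&\le\mu_\ell\Pr(Z>h_\ell-1),
\end{aligned}\tag{12}$$

where $Z\sim\mathrm{Bin}(I\mu_\ell,1/I)$. The second inequality follows by conditioning on each trial being a success.

*Step 4: Few signs are disclosed.* Let $R$ be the set of regions whose signs are disclosed during the $K$ rounds. Its size is at most the total number of marks in overflowing classes.

In Case A, the estimate $\mathbb Ee^Z\le e^{2\mu_\ell}$ bounds (12) by $\mu_\ell e^{1-\tau-\ell}$. Summing with (11) gives $\mathbb E|R|\le2e^{1-\tau}mD$. Here $m/I\le\tau$, $D=e^{\tau/2-5}$ and $\tau\ge10$.

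In Case B,

$$\Pr(Z\ge f)\le(e\mu_0/f)^f\le200^{-f}/D.$$

Thus $\mathbb E|R|\le200^{-f}m$, and here $m/I\le f$. In both cases,

$$(1+m/I)\,\mathbb E|R|\le m/100. \tag{13}$$

*Step 5: The remaining error.* Let $X_i$ count the groups active at $i$. Then

$$\mathbb E\sum_iX_i\ge m/e,\qquad\mathbb E\sum_iX_i^2\le m+m^2/I.$$

Cauchy–Schwarz and (13) give $\mathbb E\sum_{i\in R}X_i\le m/10$. Hence $\mathbb E\sum_{i\notin R}X_i\ge m/4$.

We have $\bar v=\frac{ab}N\sum_i\epsilon_iX_iu_i$. Given the final record and all marks, the output is fixed and the signs outside $R$ are independent and uniform. Therefore

$$\mathbb E\|\widehat G-\bar v\|^2\ge\frac{a^2b^2}{N^2}\,\mathbb E\sum_{i\notin R}X_i^2\ge\frac{a^2b^2}{N^2}\max\Big\{\frac m4,\frac{m^2}{16I}\Big\}.$$

The last step uses $X_i^2\ge X_i$ and Cauchy–Schwarz. In either case, the choices in Step 1 give

$$b^2m\ge c\,\frac{f^2D^{-2/f}}{r\tau},\qquad\frac{b^2m^2}{I}\ge c\,\frac{f^2D^{-2/f}}{rs}.$$

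Finally, $\tau\le10\log(eD)$ and $a^2f^2/(N^2r)=\Phi r^{-\gamma}/4$. This proves (10). $\square$

## VI. MAIN RESULT

Define

$$\Psi=\Phi\Big(1+\frac1{r^\gamma H}\Big)=\delta^2\Big(\frac fN\Big)^{2-2/p}\Big(1+\frac{1}{r^{1-2/p}\min\{s,\log(erK)\}}\Big).$$

**Theorem VI.1 (Minimax error of partial-model aggregation).** *Under Assumptions V.2 and V.3, level-$t$ PSCL satisfies, against every adversary,*

$$\|\widehat G-G^\circ\|^2\le C(\delta^2+I\zeta^2)\Big(\frac fN\Big)^{1+\gamma}\Big(1+\frac1{r^\gamma(t+1)}\Big). \tag{14}$$

*Consequently, $\mathcal E(K)\le C_p\Psi$ whenever $rK\ge1$. If (1) holds and $1\le rK\le e^f$, then*

$$c\,\Psi\le\mathcal E(K)\le C_p\Psi. \tag{15}$$

*Proof.* Lemma V.5 gives $\widehat G-G^\circ=\bar y+\bar z$. Apply Lemma V.6 with $h=3f$, followed by (5), to bound $\bar y$. Item 3 of Lemma V.5 bounds $\bar z$. Since $(f/N)^2\le(f/N)^{1+\gamma}$, this proves (14).

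For the upper bound on $\mathcal E(K)$, use exact evaluations and the level

$$t=\big\lfloor\min\{s/2,(\log D)/\kappa\}\big\rfloor.$$

If $t\ge1$, the schedule fits into $K$ rounds by Lemma V.4. If $t=0$, it fits because $K\ge\lceil1/r\rceil$. Moreover, $t+1\ge H/C_p$, so (14) gives the bound.

The lower bound follows from Lemma V.7, because $D^{-2/f}\ge e^{-2}$ when $D\le e^f$. $\square$

**Corollary VI.2 (Convergence rate).** *Under Assumptions V.1 and V.2, with exact reports and a suitable level, PSCL completes $J\ge1$ steps in $K$ rounds and satisfies*

$$\frac1J\sum_{j=0}^{J-1}\|\nabla F(x_j)\|^2\le\frac{8L\Delta_F}{\sqrt{rK}}+C_p\Psi. \tag{16}$$

*If (1) holds and $rK\le e^f$, then for every protocol there are an adversary and a strongly convex quadratic instance with $\Delta_F\le\delta^2/(8L)$ on which its output $\hat x$ has $\mathbb E\|\nabla F(\hat x)\|^2\ge c\Psi$.*

*Proof.* Choose $t=\lfloor\min\{s/2,(\log D)/(2\kappa)\}\rfloor$. Again $t+1\ge H/C_p$. One step takes at most $\min\{K,2\sqrt D/r\}$ rounds, so $J\ge\sqrt D/4$. Smoothness gives

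$$F(x_{j+1})\le F(x_j)-\frac{\|\nabla F(x_j)\|^2}{2L}+\frac{\|\widehat G_j-\nabla F(x_j)\|^2}{2L}.$$

Summing and applying (14) proves (16).

For the objectives (9), $\|\nabla F(\hat x)\|$ is the error of $-L\hat x$ as an estimate of $\bar v$. The lower bound therefore follows from Lemma V.7. $\square$

**Proposition VI.3 (Cost of balanced coverage).** *Suppose that a protocol assigns each region to at most $\Gamma$ clients per round, where $f\le\Gamma\le N$. If $K\le e^f$, its worst-case squared error is at least $c\,\delta^2(f/\Gamma)^{1+\gamma}$.*

*Proof.* Let $b=\max\{f,\lfloor fN/(e^2\Gamma)\rfloor\}$. Choose a uniform set $B$ of $b$ clients and a uniform sign $\epsilon$. In (9), give these clients $\epsilon\frac\delta2(N/b)^{1/p}u_1$ and give the others zero. Silence the members of $B$ that hold region $1$ whenever there are at most $f$ of them.

Consider the execution with the same seed and all $v_n=0$. Its masks are independent of $B$. The probability that some round assigns region $1$ to $f+1$ members of $B$ is zero if $b=f$. Otherwise, it is at most

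$$K\binom{\Gamma}{f+1}(b/N)^{f+1}\le Ke^{-f-1}\le1/e.$$

Outside this event, the two executions coincide for either sign. The error is therefore at least $(1-1/e)\frac{\delta^2}{4}(b/N)^{1+\gamma}$, and $b\ge fN/(2e^2\Gamma)$. $\square$

**Remark VI.4 (Role of regional coverage).** Suppose that budgets are equal and $rN\ge f$ is an integer. The largest possible $\Gamma^*$ is $rN$, and attaining it forces every region to have exactly $rN$ clients. For $p=\infty$ and $1/r\le K\le e^f$, our results compare as follows.

| Mask policy | Squared error divided by the full-model error $\Phi$ |
|---|---|
| Any policy maximizing $\Gamma^*$ | $\Omega(1/r^2)$ |
| One shared rolling pass | $\Theta(1/r)$ |
| PSCL, which is optimal | $\Theta\big(1+1/(r\min\{s,\log(erK)\})\big)$ |

At a fixed retention ratio, dividing the model more finely improves the optimal error until $s$ reaches $\log(erK)$ or $1/r$.

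**Remark VI.5 (Source of the loss).** The loss requires a moving adversary. If the Byzantine set is fixed, add the constraints $\alpha_{k,n}=\alpha_{k',n}$ to (4). The proof of Lemma V.5 then leaves at most $3f$ nonzero vectors $y_n$ in total. Hölder's inequality gives error $O(\Phi)$ after one rolling pass with exact reports. The loss factor $r^{-\gamma}$ is present for every $p>2$ and tends to $1$ as $p\to2$, so mean-square analyses do not detect it.

**Remark VI.6 (Longer horizons).** Some restriction on $K$ in (15) is necessary. After one rolling pass, run

$$\big\lceil(3f+1)\,r^{-(3f+1)}\log(NI)\big\rceil$$

rounds in which clients receive independent uniform masks of size $s$. By a union bound, with positive probability every choice of $3f+1$ clients and one region for each is covered in a single round. Fix such a schedule. Lemma V.5 then leaves at most $3f$ nonzero vectors $y_n$, so the error with exact reports is $O(\Phi)$, even for $s=1$.

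Conversely, if (1) holds and $s\le r^{-\gamma/2}$, then (10) shows that error $A\Phi$ requires $rK\ge(c\,r^{-\gamma/2}/A)^{f/2}$. Thus an exponent linear in $f$ is unavoidable for small $r$.

## VII. CONCLUSION

We determined the minimax aggregation error of partial-model learning against round-varying Byzantine clients for up to $e^f$ passes over the model. Overlapping shared masks reduce the excess error logarithmically in the number of passes, and no adaptive protocol improves on this by more than a constant factor.

The results are worst-case bounds with unoptimized constants, and we report no experiments. The exact rate beyond $e^f$ passes remains open. So do the optimal dependence on pruning and stochastic noise, and the optimal order of the first term in (16).
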